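# The Kissing Number Governs the Cost of Computing and Verifying Nearest Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-nearest neighbor ($k$-NN) graph of $n$ points in $\mathbb R^\delta$ can be computed in near-linear time when $\delta$ is fixed, but the right dependence on $\delta$ has been unknown. We show that it is essentially the kissing number $\psi_\delta$. We compute the exact graph of any point set in time about $nk\psi_\delta\cdot 2^{0.085\delta}$, and in time about $nk\,2^{0.413\delta}$. The factor $2^{0.085\delta}$ disappears if $k\ge 3^{\delta/2}$ or if $\psi_\delta\ge (n/k)^{0.999}$. Conversely, under the non-uniform Orthogonal Vectors Hypothesis, merely verifying a given graph in dimension $\Theta(\log n)$ takes time $n^{1-o(1)}\min\{n,k\psi_\delta\}$. Hence the problem turns quadratic precisely when $k\psi_\delta$ reaches $n$, although the growth rate of $\psi_\delta$ itself is not known.

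## 1 Introduction

The $k$-NN graph of a point set joins every point to the $k$ points closest to it. In fixed dimension it can be built in time $O(n\log n+kn)$ [CK95]. The hidden factor is at least exponential in the dimension $\delta$, so in practice the graph is built by heuristics.

Fichtenberger and Rohde [FR18] asked how the output of such a heuristic can be checked. They were concerned that an exact check could cost as much as the heuristic saves, and therefore turned to property testing. Their bounds involve the *kissing number* $\psi_\delta$, the largest number of unit vectors in $\mathbb R^\delta$ with pairwise distances at least $1$.

This leaves the underlying question open: *how much time does it take to compute or verify a $k$-NN graph, as a function of $n$, $k$ and $\delta$?* For $k=1$, time $2^{O(\delta)}n\,\mathrm{polylog}(n)$ suffices, and time $n^{2-o(1)}$ is conditionally necessary when $\delta=\omega(\log n)$ (see [Wil18]). Neither result locates the passage from linear to quadratic time, which takes place at $\delta=\Theta(\log n)$.

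**Main Results.** Coordinates are $L$-bit integers, and $\log$ is to base $2$. We write $X\lesssim Y$ for $X\le 2^{o(\delta)}\,\mathrm{poly}(L,\log n)\cdot Y$. Our first result makes no assumption on the point set.

**Theorem 1.** *Let $1\le k<n$. A $k$-NN graph of $n$ points in $\mathbb R^\delta$ can be computed, with error probability at most $1/n$, in expected time $\lesssim T$ for each of the following values of $T$:*

* *(a) $T=nk\psi_\delta\cdot(9/8)^{\delta/2}$, and also $T=nk\,2^{0.413\delta}$;*
* *(b) $T=nk\psi_\delta$, provided that $k\ge 3^{\delta/2}$;*
* *(c) $T=nk\psi_\delta+nk\,(n/k)^{0.999}$.*

The term $nk\psi_\delta$ is necessary even for an *$\epsilon$-verifier*. Such an algorithm is handed a graph. It must accept $k$-NN graphs, and it must reject if some edge is too long by a factor greater than $1+\epsilon$. The Orthogonal Vectors Hypothesis (OVH) is stated in Section 2.

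**Theorem 2.** *Let $\delta=\delta(n)=\Theta(\log n)$ and $1\le k=k(n)\le n^{1-\Omega(1)}$ be efficiently computable. Assume the non-uniform OVH. For every $\zeta>0$ there is an $\epsilon>0$ such that no $\epsilon$-verifier runs in time*
$$O\big(n^{1-\zeta}\min\{n,\,k\psi_\delta\}\big),$$
*even for $L=O(\log n)$. Under the ordinary OVH, the same holds with $(4/3)^{\delta/2}$ in place of $\psi_\delta$.*

In the setting of Theorem 2, we obtain the following for both construction and verification.

* **A sharp threshold.** Time $n^{2-\Omega(1)}$ suffices if $k\psi_\delta\le n^{1-\Omega(1)}$. Time $n^{2-o(1)}$ is necessary if $k\psi_\delta\ge n^{1-o(1)}$. For constant $k$, the threshold lies between $\delta=2.49\log n$ and $\delta=4.82\log n$.
* **The exact exponent.** If $k\ge3^{\delta/2}$ or $\psi_\delta\ge(n/k)^{0.999}$, the complexity is $n^{1\pm o(1)}\min\{n,k\psi_\delta\}$.
* **The remaining range.** Otherwise our bounds do not match. They differ by a factor of at most $(9/8)^{\delta/2}n^{o(1)}\le2^{0.085\delta}n^{o(1)}$.

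In particular, the concern of [FR18] is justified. In the worst case, checking a graph is nearly as expensive as computing the ground truth.

**Related Work.** Near-linear algorithms in fixed dimension are due to Clarkson [Cla83], Vaidya [Vai89], and Callahan and Kosaraju [CK95]. They do not optimize the dependence on $\delta$, and we know of no earlier worst-case bound of the form $nk\,2^{c\delta}$ with $c<1$. The bound $k\psi_\delta$ on the in-degree of a $k$-NN graph appears in [MTTV97, FR18]. Kissing numbers also determine the query complexity of learning a nearest neighbor map [BS26].

Our algorithm uses locality-sensitive filters [BDGL16] with asymmetric parameters [ALRW17]. We build them as products of shifted ball lattices, following Andoni and Indyk [AI06] and Wei [Wei19]. Such filters are usually analyzed for approximate search or for random data. Here they solve an exact problem in the worst case, because their collision rate can be matched to a packing bound. Part (c) also uses recentering in the spirit of [AR15], a variant of Maurey's sampling argument [Pis81], and the padding trick of [NS15].

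Williams [Wil18] proved that all nearest neighbors is hard in dimension $\omega(\log n)$, using a code to keep half of the points apart. Our gadget replaces his code by the $k$-fold kissing configuration of [FR18]. We fill it with Rubinstein's gap instances [Rub18], compressed by the integer packing of [Wil18]. Closest pair is hard in polylogarithmic dimension [KM19]. Bichromatic closest pair is hard already in superconstant dimension [Wil18, Che20, SXY26], so under OVH Theorem 1 has no analogue for separate query and data sets.

## 2 Preliminaries

The input is a set $V$ of $n$ vertices located in $\mathbb Z^\delta$. Several vertices may share a location. We write $|\cdot|$ for the Euclidean norm and $B(z,r)$ for a closed ball. Let $r_k(v)$ be the $k$-th smallest distance from $v$ to the other vertices. Algorithms run on a randomized word RAM.

**Definition 1 ($k$-NN graph, verifier).** A simple directed graph on $V$ with all out-degrees equal to $k$ is *$(1+\epsilon)$-approximate* if every edge $(v,u)$ satisfies $|v-u|\le(1+\epsilon)r_k(v)$. It is a *$k$-NN graph* if this holds for $\epsilon=0$. An *$\epsilon$-verifier* accepts $k$-NN graphs and rejects graphs that are not $(1+\epsilon)$-approximate, each with probability at least $2/3$.

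An algorithm that constructs a $(1+\epsilon)$-approximate graph $H$ yields an $\epsilon$-verifier. It rejects $G$ if, at some vertex, the longest outgoing edge in $G$ is longer than that in $H$. So Theorem 1 applies to verification, and Theorem 2 applies to exact and approximate construction.

**Definition 2 (unfinished vertex).** A vertex $a$ is *unfinished at radius $r$* if $B(a,r)$ contains at most $k$ vertices, counting $a$ itself.

We use two classical facts.

**Lemma 3.**

* *(a) [Wyn65, KL78] $\Omega\big((4/3)^{\delta/2}\big)\le\psi_\delta\le2^{0.401\delta+o(\delta)}$.*
* *(b) [Rog63] For $R\ge1$, a ball of radius $R$ in $\mathbb R^\delta$ can be covered by $O(\delta^{5/2}R^\delta)$ unit balls.*

The in-degree argument of [MTTV97, FR18] shows that unfinished vertices are sparse everywhere.

**Lemma 4.** *For $R\ge r$, every ball of radius $R$ contains $O(\delta^{5/2})\,(R/r)^\delta\,k\psi_\delta$ vertices that are unfinished at radius $r$.*

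*Proof.* By Lemma 3(b), it suffices to prove the bound $k\psi_\delta$ for a ball $B(z,r)$. Repeatedly pick an unfinished vertex in this ball and discard all vertices within distance $r$ of it. Each step discards at most $k$ vertices. Two picked vertices $p,q$ satisfy $|p-q|>r\ge|p-z|,|q-z|$. Hence they differ from $z$ and span an angle of more than $60^\circ$ at $z$. So at most $\psi_\delta$ vertices are picked. ∎

**Hypothesis (OVH).** For every $\zeta>0$ there is a $C$ such that no bounded-error algorithm decides in time $O(N^{2-\zeta})$ whether two lists of $N$ vectors in $\{0,1\}^{\lceil C\log N\rceil}$ contain an orthogonal pair.

In the *non-uniform* version, the algorithm may also read an advice string that depends only on $N$. Each version follows from the corresponding version of the Strong Exponential Time Hypothesis [Wil05]. We need advice only because near-optimal kissing configurations are not known to be efficiently constructible.

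## 3 Upper Bound

Algorithm 1 increases a radius $r$ in steps of $\theta=1+1/\delta$. In each round it finds all vertices within distance $r$ of the vertices in $A$, the set of vertices that are unfinished at radius $r/\theta$. It does so by *passes*. A pass is a randomized procedure that compares some pairs in $A\times V$, that is, computes their exact distance. It must compare each pair at distance at most $r$ with probability at least $2^{-o(\delta)}$.

By Lemma 4, the number of vertices of $A$ within distance $R$ of a point grows at most like $R^\delta$. We therefore want a pass that compares a pair at distance $R$ with probability about $(r/R)^{\delta}$. Then every distance range costs about $k\psi_\delta$ comparisons per vertex.

> **Algorithm 1: $k$-NN graph**
>
> 1. Sort $V$ by location. Join every vertex that shares its location with at least $k$ others to $k$ of them. Let $A$ be the set of remaining vertices, and set $r\gets1/2$.
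> 2. While $r<2^{L+1}\sqrt\delta$ and $A\neq\emptyset$:
>    * Set $r\gets\theta r$ and run $2^{o(\delta)}\log(nL)$ independent passes.
>    * For every $a\in A$ for which at least $k$ other vertices within distance $r$ were found, join $a$ to the $k$ nearest of them and remove $a$ from $A$.

When analyzing a round, we scale so that $r=1$. A pair $(a,b)\in A\times V$ is *old* if $|a-b|\le1/\theta$, and *new* otherwise. There are at most $nk$ old pairs. For every point $b$ we have
$$\sum_{a\in A:\ 1/\theta<|a-b|\le6}|a-b|^{-\delta}\ \lesssim\ k\psi_\delta. \tag{1}$$
To see this, split the sum into $O(\delta)$ shells $\theta^{j-1}<|a-b|\le\theta^j$. By Lemma 4, each shell contributes $O(\delta^{5/2})\theta^{2\delta}k\psi_\delta$, and $\theta^{\delta}\le e$.

The passes are built from the following filters.

**Claim 5 (filters).** *Let $\sigma,\tau\in[1/4,2]$, $s=\sigma\tau$ and $c_s=(1+s)^2/(4s)$. In time $\lesssim1$ one can sample two maps $F,F'$ from $\mathbb R^\delta$ to finite sets of keys. Each can be evaluated in time $\lesssim 1+{}$(size of the output). For all $a,b\in\mathbb R^\delta$, with $x=|a-b|^2$:*

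* *(i) If $x\le1$, then $F(a)\cap F'(b)\ne\emptyset$ with probability at least $2^{-o(\delta)}$.*
* *(ii) $\mathbb E|F(a)|\lesssim(1+\sigma^2)^{\delta/2}$ and $\mathbb E|F'(b)|\lesssim(1+\tau^2)^{\delta/2}$.*
* *(iii) $\mathbb E|F(a)\cap F'(b)|\lesssim\min\{c_s/x,\ e^{s(1-x)}\}^{\delta/2}$. The intersection is empty if $x>34$.*

A *$(\sigma,\tau)$-pass* computes $F(a)$ for all $a\in A$ and $F'(b)$ for all $b\in V$. It sorts the keys, and compares $a$ with $b$ once for every key that they share.

**Claim 6.** *A $(\sigma,\tau)$-pass takes expected time*
$$\lesssim\ nk(1+\sigma^2)^{\delta/2}+n(1+\tau^2)^{\delta/2}+nk\psi_\delta\,c_s^{\delta/2}.$$

*Proof.* The cost of the keys is given by (ii). An old pair $(a,b)$ is compared at most $|F(a)|$ times, which gives the first term. By (iii) and (1), the new pairs that involve a fixed $b$ cause $\lesssim k\psi_\delta c_s^{\delta/2}$ comparisons in expectation. ∎

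Part (c) needs a pass that adapts to the data.

**Claim 7.** *If $(n/k)^{0.999}\le2^{\delta/2}$, there is a pass with expected time $\lesssim nK$, where $K=k\psi_\delta+k(n/k)^{0.999}$.*

**Proof of Theorem 1.** There are $O(\delta(L+\log\delta))$ rounds. We choose the number of passes so that, with probability at least $1-n^{-2}$, no round misses a pair at distance at most $r$. In that event $A$ is always the set of unfinished vertices, and the output is correct. After an error, our passes are slower in expectation by a factor of at most $n^2$, so errors do not affect the time bound.

It remains to choose the pass. We use Claim 6 and $(4/3)^{\delta/2}\lesssim\psi_\delta$.

*(a)* Take $\sigma=\tau=1/\sqrt2$. Then $c_s=9/8$ and $1+\sigma^2=\frac43\cdot\frac98$, which gives the first bound. For the second, let $y=2^{0.802}$ and $\sigma^2=\tau^2=y/(4-y)$. Then $1+\sigma^2=yc_s=4/(4-y)<2^{0.826}$, and Lemma 3(a) applies.

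*(b)* Take $\sigma=1/\sqrt3$ and $\tau=\sqrt3$. Then $c_s=1$ and $1+\sigma^2=4/3$. Moreover, $(1+\tau^2)^{\delta/2}=3^{\delta/2}(4/3)^{\delta/2}\lesssim k\psi_\delta$.

*(c)* If $(n/k)^{0.999}>2^{\delta/2}$, take $\sigma=\tau=1$. Otherwise use Claim 7. ∎

None of these choices requires knowing $\psi_\delta$.

**Analysis of the Filters: Proof of Claim 5.** Let $\ell=\max\{\ell_0,\lceil\sqrt\delta\rceil\}$ for a large constant $\ell_0$. We first work in $\mathbb R^\ell$, whose unit ball has volume $\omega_\ell$. Put
$$h=\frac1{\sigma+\tau},\qquad\rho=h\sqrt{1+\sigma^2},\qquad\rho'=h\sqrt{1+\tau^2}.$$
Then $1/4\le h\le2$ and $\rho,\rho'\le3$.

*Lenses.* For $a,b\in\mathbb R^\ell$ with $|a-b|^2=x$, consider the lens $\Lambda=B(a,\rho)\cap B(b,\rho')$ and the point $z=\tau h\,a+\sigma h\,b$. Since $\tau h+\sigma h=1$, every $y\in\Lambda$ satisfies
$$|y-z|^2=\tau h|y-a|^2+\sigma h|y-b|^2-sh^2x\ \le\ h^2(1+s-sx). \tag{2}$$

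Now suppose that $x\le1$. Then $|z-a|\le\sigma h$ and $|z-b|\le\tau h$. So $\Lambda$ contains an $(\ell-1)$-dimensional disc of radius $h$ around $z$, orthogonal to $b-a$. It also contains $B(z,h/5)$, because $\sqrt{1+\sigma^2}-\sigma\ge\sqrt5-2>1/5$, and likewise for $\tau$. By convexity, $\Lambda$ contains a cone of height $h/5$ on either side of the disc. Using $\omega_\ell\le2\omega_{\ell-1}$, we get
$$\mathrm{vol}(\Lambda)\ge\frac{\omega_\ell h^\ell}{5\ell}. \tag{3}$$

*Centers.* Let $Y$ be the union of $M=\lceil5\ell\cdot7^\ell/(\omega_\ell h^\ell)\rceil=\ell^{O(\ell)}$ copies of the lattice $7\mathbb Z^\ell$, shifted independently and uniformly. In expectation, a ball of radius $t$ contains
$$M\omega_\ell t^\ell/7^\ell\le6\ell\,(t/h)^\ell \tag{4}$$
points of $Y$. A lens has diameter less than $7$, so each copy hits it with probability $\mathrm{vol}(\Lambda)/7^\ell$. If $x\le1$, this is at least $1/M$ by (3), and so $Y$ hits $\Lambda$ with probability at least $1/2$.

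*The product.* Pad $\mathbb R^\delta$ with zeros to dimension $\ell^2=\delta+o(\delta)$. Apply a uniformly random rotation, and scale by $\sqrt{\ell/(1+\xi)}$, where $\xi=\ell^{-1/3}$. Cut the image of a point $a$ into blocks $a_1,\dots,a_\ell\in\mathbb R^\ell$. With independent copies $Y_1,\dots,Y_\ell$ of $Y$, define
$$F(a)=\prod_{i=1}^\ell\big(Y_i\cap B(a_i,\rho)\big),\qquad F'(b)=\prod_{i=1}^\ell\big(Y_i\cap B(b_i,\rho')\big).$$
The factors are found by rounding to each of the $\ell M=2^{o(\delta)}$ lattices. This gives the evaluation time. Property (ii) follows from (4) and independence, since $(6\ell)^\ell=2^{o(\delta)}$.

Let $x_i=|a_i-b_i|^2$. The average of the $x_i$ is $\bar x=x/(1+\xi)$. Suppose that $x\le1$. The tail bound for random projections [DG03, Lemma 2.2] gives
$$\Pr[x_i>1]\le\exp\big(\tfrac\ell2(\ln(1+\xi)-\xi)\big)\le\exp(-\ell^{1/3}/8)\le\frac1{2\ell}.$$
So with probability at least $2^{-\ell-1}$, all $x_i$ are at most $1$ and all $\ell$ lenses are hit. This proves (i).

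For (iii), fix the rotation. If some $x_i$ exceeds $1+1/s$, its lens is empty by (2). This happens whenever $x>34$, because then $\bar x>17\ge1+1/s$. Otherwise (2), (4) and the AM–GM inequality give
$$\mathbb E|F(a)\cap F'(b)|\le\prod_i6\ell\,(1+s-sx_i)^{\ell/2}\lesssim(1+s-s\bar x)^{\delta/2}.$$
We have $1+s-s\bar x\le c_s/\bar x$ and $1+s-s\bar x\le e^{s(1-\bar x)}$. For $x\le34$, replacing $\bar x$ by $x$ costs a factor of $e^{O(\xi\delta)}=2^{o(\delta)}$.

We have described the construction with real numbers. Since the shifts are uniform, computing with $p$ fractional bits changes the outcome of any one membership test with probability at most $2^{-p}\,2^{\mathrm{poly}(\delta,L)}$. So $p=\mathrm{poly}(\delta,L,\log n)$ suffices for the whole algorithm. ∎

**Analysis of the Adaptive Pass: Proof of Claim 7.** Let $\eta=0.0007$. The assumption gives
$$n/K\le(n/k)^{0.001}\le2^{\delta/1998}\le e^{\eta\delta/2}. \tag{5}$$
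Let $K_1$ be the maximum of $K$ and the largest number of vertices of $A$ in a unit ball. Lemma 4 gives $K_1\lesssim K$. Put $t=\sqrt{3\eta}$. Call $b\in V$ *crowded* if $B(b,\sqrt{1+t^2})$ contains at least $2K_1$ vertices of $A$.

A cheap filter will suffice for vertices that are not crowded. We show that the crowded vertices lie in a few small balls, and that a change of coordinates sharpens the filter inside such a ball.

*Step 1: anchors.* An *anchor* is the average of $160$ independent uniform samples from $A$. We claim that a crowded vertex $b$ lies within distance $1/8$ of a random anchor with probability at least $e^{-80\eta\delta}$.

Let $w$ be a unit vector. At least $K_1$ vertices $a\in A$ lie in $B(b,\sqrt{1+t^2})$ but outside $B(b+tw,1)$. Call them *good for $w$*. They satisfy
$$1<|a-b-tw|^2\le1+2t^2-2t\langle a-b,w\rangle,$$
and hence $\langle a-b,w\rangle<t$. By (5), a sample is good for $w$ with probability at least $e^{-\eta\delta/2}$.

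Let $a_1,a_2,\dots$ be the samples, and let $S_i=\sum_{j\le i}(a_j-b)$. With probability at least $e^{-80\eta\delta}$, every $a_{i+1}$ is good for the direction of $S_i$ (any direction, if $S_i=0$). Then $|S_{i+1}|^2\le(|S_i|+t)^2+1$, and by induction $|S_i|\le it+\sqrt i$. So the anchor is within $t+160^{-1/2}<1/8$ of $b$, as claimed.

The pass draws $\lceil e^{80\eta\delta}\ln n\rceil$ anchors. It assigns each $b\in V$ to one anchor within distance $1/8$, if there is one. A crowded vertex stays unassigned with probability at most $1/n$. Since $e^{160\eta}\cdot\frac{19}{16}<\frac43$, we have
$$(\text{number of anchors})\cdot(19/16)^{\delta/2}\lesssim\psi_\delta. \tag{6}$$
In particular, the assignment takes time $\lesssim n\psi_\delta$.

*Step 2: unassigned vertices.* Run a $(1/\sqrt3,1/\sqrt3)$-pass between $A$ and the unassigned vertices. Keys and old pairs cost $\lesssim nk\psi_\delta$. By (iii), a new pair at squared distance $x$ is compared $\lesssim e^{(1-x)\delta/6}$ times in expectation.

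If $x>1+3\eta$, this is $\lesssim K/n$ by (5). Otherwise it is $\lesssim1$, because $x>\theta^{-2}$. A vertex $b$ that is not crowded is in fewer than $2K_1$ pairs of the second kind. A crowded vertex is in at most $n$ of them, but takes part with probability at most $1/n$. So this step costs $\lesssim nK$.

*Step 3: assigned vertices.* Treat each anchor in turn, and move it to the origin. Compare each vertex $b$ assigned to it with all $a\in A$ that have $|a|\le1$. There are at most $K_1$ of these. Map the other vertices $a\in A$ and the assigned vertices $b$ into $\mathbb R^{\delta+2}$ by
$$\hat a=\Big(\tfrac1{\sqrt2}\,a,\ \sqrt{\tfrac72(|a|^2-1)},\ 0\Big),\qquad\hat b=\Big(4\sqrt2\,b,\ 0,\ \sqrt{\tfrac12-28|b|^2}\Big).$$
The roots are real because $|a|>1$ and $|b|\le1/8$. Expanding gives
$$|\hat a-\hat b|^2-1=4\,\big(|a-b|^2-1\big).$$
So the map preserves which pairs are within distance $1$, and it multiplies the margin by four.

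Run a $(\sqrt3/4,1/\sqrt3)$-pass on the images. Here $s=1/4$ and $1+\sigma^2=19/16$. Summed over all anchors, the expected costs are as follows.

* The keys of the points $\hat a$ cost $\lesssim n\psi_\delta$ by (6).
* Each $b$ has only one anchor, so the keys of the points $\hat b$ cost $\lesssim n(4/3)^{\delta/2}\lesssim n\psi_\delta$.
* An old pair is compared at most $|F'(\hat b)|$ times, so old pairs cost $\lesssim nk\psi_\delta$.
* By (iii), a new pair with $|a-b|^2=x$ is compared $\lesssim e^{(1-x)\delta/2}\le x^{-\delta/2}$ times, and never if $x>10$. By (1), new pairs cost $\lesssim nk\psi_\delta$.

Every pair at distance at most $1$ is handled in Step 2 or Step 3. By (i), it is compared with probability at least $2^{-o(\delta)}$. ∎

## 4 Lower Bound

We place $k$ vertices near each point of a kissing configuration, and about $k\psi_\delta$ vertices near its center. The $k$-th neighbor of an outer vertex is then its nearest inner vertex. So small perturbations can encode a bichromatic closest pair instance of size about $k\psi_\delta$.

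This needs a configuration with a little room to spare, and a hard problem that fits into that room. We begin with the configuration.

**Lemma 8.** *For every $\zeta\in(0,1/10)$ there is a $\gamma\in(0,1/10)$ such that the following holds for all large $\delta$ and $m=\lceil\gamma\delta\rceil$. There are at least $2^{-\zeta\delta}\psi_\delta$ unit vectors in $\mathbb R^{\delta-m}$ with pairwise distances at least $1+\gamma$.*

*Proof.* Start with $\psi_\delta$ unit vectors in $\mathbb R^\delta$ at pairwise distances at least $1$. Cover the unit ball of $\mathbb R^m$ by at most $(3/\gamma)^m$ balls of radius $\gamma$. Keep the vectors whose last $m$ coordinates lie in the most popular ball, and delete these coordinates. The remaining points lie in the unit ball, at distances at least $\sqrt{1-4\gamma^2}\ge1-\gamma$.

Next, cover that ball by balls of radius $1-2\gamma$ using Lemma 3(b). Keep the most popular one, and translate and scale it to the unit ball. Distances are now at least $(1-\gamma)/(1-2\gamma)\ge1+\gamma$. The two steps lose a factor of $2^{O(\gamma\log(1/\gamma)\delta)}$, which is at most $2^{\zeta\delta}$ for small $\gamma$.

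Finally, move the points radially to the unit sphere, one at a time. No distance decreases, because the convex function $\lambda\mapsto|\lambda p-q|$ is at most $1$ at $\lambda=0$ and exceeds $1$ at $\lambda=1$, so it increases for $\lambda\ge1$. ∎

The hard problem comes from the following result.

**Lemma 9 ([Rub18, Theorem 4.1 and its proof]).** *Assume OVH. For every $\zeta>0$ there are $C,\beta_0>0$ such that no algorithm solves the following problem in time $O(N^{2-\zeta})$. Given an integer $t$ and two lists $X,Y$ of $N$ vectors in $\{0,1\}^D$, where $D=\lceil C\log N\rceil$, decide whether $\min_{x\in X,y\in Y}\langle x,y\rangle$ is at most $t$ or at least $t+\beta_0D$.*

Rubinstein obtains this additive gap for the Hamming distance, which is the inner product of $(x,\mathbf 1-x)$ and $(\mathbf 1-y,y)$. His reduction is deterministic, so the lemma holds in the uniform and in the non-uniform setting.

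The constant $C$ is too large for our purposes. We shrink it by applying the packing of [Wil18] to chunks of constant size, which keeps the gap constant.

**Lemma 10.** *Assume OVH. For all $\zeta,\alpha\in(0,1)$ there is a $\beta\in(0,1)$ such that no algorithm solves the following problem in time $O(N^{2-\zeta})$. The input consists of two lists $U,W$ of $N$ unit vectors in dimension at most $\alpha\log N$, given to accuracy $1/N$. The task is to distinguish two cases:*

* *(yes) $\langle u,w\rangle=0$ for some $u\in U$ and $w\in W$;*
* *(no) $\langle u,w\rangle\le-\beta$ for all $u\in U$ and $w\in W$.*

*Proof.* Take an instance of Lemma 9 with parameter $\zeta/2$. Let $q$ be a large constant, and let $Q=q^3+1$. Pad the vectors with zeros and cut them into $J=\lceil D/q^3\rceil$ chunks, each viewed as a $q\times q^2$ matrix. Encode the $j$-th chunks of $x$ and $y$ as vectors $x^{(j)},y^{(j)}\in\mathbb Z^q$ by
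$$x^{(j)}_i=\sum_{l=0}^{q^2-1}x_{jil}\,Q^{l},\qquad y^{(j)}_i=\sum_{l=0}^{q^2-1}y_{jil}\,Q^{q^2-1-l}.$$
In $\langle x^{(j)},y^{(j)}\rangle$, every power of $Q$ has a coefficient of at most $q^3<Q$. So this integer is less than $Q^{2q^2}$. Its *middle digit*, the base-$Q$ digit at position $q^2-1$, is the inner product of the two chunks.

A *guess* is a tuple $z$ of $J$ integers in $[0,Q^{2q^2})$ whose middle digits sum to at most $t$. Put
$$\Phi(x,z,y)=\sum_{j=1}^J\big(\langle x^{(j)},y^{(j)}\rangle-z_j\big)^2.$$
If $\langle x,y\rangle\le t$, the true values form a guess with $\Phi=0$. If $\langle x,y\rangle\ge t+\beta_0D$, every guess is wrong in at least $\beta_0D/q^3$ chunks, so $\Phi\ge\beta_0J/2$.

The number $\Phi$ is the inner product of
$$\bigoplus_j(x^{(j)},z_j)^{\otimes2}\qquad\text{and}\qquad\bigoplus_j(y^{(j)},-1)^{\otimes2}.$$
These vectors have dimension $(q+1)^2J$ and squared norm at most $HJ$, for a constant $H=H(q)\ge 1$. Divide both by $\sqrt{HJ}$ and negate the first. Extend them to unit vectors, using one extra coordinate for each side. This yields vectors $u(x,z)$ and $w(y)$ with inner product $-\Phi/(HJ)$, so we can take $\beta=\beta_0/(2H)$.

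For large $q$, the dimension is $O(D/q)\le\alpha\log N$, and the number of guesses is $2^{O(D\log q/q)}\le N^{\zeta/4}$. Repeat vectors so that both lists have length $N'=\lceil N^{1+\zeta/4}\rceil$. A running time of $O(N'^{\,2-\zeta})\le O(N^{2-\zeta/2})$ would contradict Lemma 9. ∎

**Definition 11 (kissing gadget).** Let $p_1,\dots,p_M\in\mathbb R^{\delta-m}$ be unit vectors at pairwise distances at least $1+\gamma$, where $\gamma<1/10$. Let $U',W'$ be lists of $kM$ unit vectors in $\mathbb R^{m-1}$, and split $U'$ into $M$ groups of size $k$. The gadget has the following vertices in $\mathbb R^{\delta-m}\times\mathbb R^{m-1}\times\mathbb R$:

* an *outer* vertex $(p_i,\gamma u,0)$ for each $i$ and each $u$ in the $i$-th group;
* an *inner* vertex $(0,\gamma w,0)$ for each $w\in W'$;
* one more inner vertex $o=(0,0,\gamma\sqrt{1+\beta})$.

Each outer vertex has edges to $o$ and to the $k-1$ other vertices of its group. The inner vertices carry a $k$-NN graph of their own.

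**Lemma 12.** *If $(U',W')$ is a no-instance, the gadget is a $k$-NN graph. If it is a yes-instance, the gadget is not $(1+\gamma^2\beta/3)$-approximate.*

*Proof.* There are at least $k+1$ inner vertices. They lie within $2\gamma$ of each other and at distance at least $1$ from all outer vertices. So their edges are correct.

An outer vertex $(p_i,\gamma u,0)$ lies within $2\gamma$ of the rest of its group. Its squared distance is

* $1+\gamma^2(2+\beta)$ to $o$;
* $1+\gamma^2(2-2\langle u,w\rangle)$ to $(0,\gamma w,0)$;
* at least $(1+\gamma)^2>1+3\gamma^2$ to the other groups.

In a no-instance, $o$ is therefore its $k$-th nearest neighbor. If $\langle u,w\rangle=0$, its $k$-th nearest neighbor is at squared distance at most $1+2\gamma^2$. Its edge to $o$ is then too long by a factor of at least $\sqrt{1+\gamma^2\beta/(1+2\gamma^2)}>1+\gamma^2\beta/3$. ∎

**Proof of Theorem 2.** Write $K=\min\{n,k\psi_\delta\}$. By Lemma 3(a) we have $K/k\ge n^{\Omega(1)}$. After decreasing $\zeta$, we may therefore assume that $\zeta<1$ and $K\ge kn^\zeta$.

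Since $\delta=O(\log n)$, Lemma 8 gives a constant $\gamma$ and at least $n^{-\zeta/2}\psi_\delta$ vectors $p_i$. We keep $M$ of them, as many as possible subject to $6kM\le n$. Then $kM=\Omega(Kn^{-\zeta/2})$. These vectors, to $O(\log n)$ bits, are the advice.

Take an instance of Lemma 10 with exponent $2-\zeta/5$, and let $n=\lceil\sqrt N\rceil$. Since $\delta=\Omega(\log n)$, we can choose $\alpha$ so small that the instance has dimension at most $m-1$. This fixes $\beta$. Put $\epsilon=\gamma^2\beta/4$, and suppose that an $\epsilon$-verifier runs in time $O(n^{1-\zeta}K)$.

Cut $U$ and $W$ into blocks of length $kM$, repeating vectors to fill the last blocks. Form a gadget for each of the $O((N/kM)^2)$ pairs of blocks. Collect the gadgets into batches of $\lfloor n/(6kM)\rfloor$, and translate the gadgets of a batch by distinct multiples of $10$ along the first axis. A batch has at most $n/2$ vertices. Fill it up to $n$ vertices at one distant location, and join each of these to $k$ of the others.

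Round all coordinates to multiples of $1/n$. After scaling they are $O(\log n)$-bit integers. We compute the graphs on the inner vertices after rounding. All other comparisons in Lemma 12 have constant slack, so rounding does not affect them.

Thus every batch of a no-instance is a $k$-NN graph, while some batch of a yes-instance is not $(1+\epsilon)$-approximate. We solve the instance by running the verifier $O(\log N)$ times on each batch and taking majorities.

The graph on the inner vertices depends only on the block of $W$. Computing it by brute force for all blocks takes time $\tilde O(N\cdot kM)=\tilde O(N^{3/2})$. There are $O(N^2/(nkM))$ batches. Each takes time $\tilde O(nk+n^{1-\zeta}K)=\tilde O(n^{1-\zeta}K)$ to write down and verify. The total is
$$\tilde O\big(N^2n^{-\zeta/2}\big)=\tilde O\big(N^{2-\zeta/4}\big),$$
which contradicts Lemma 10.

For the uniform statement, we draw the $p_i$ at random. Two random unit vectors in $\mathbb R^{\delta-m}$ are within distance $1+\gamma$ with probability at most $\pi=(3/4)^{\delta/2}2^{O(\gamma\delta)}$. For $M\le1/(4\pi)$, draw $2M$ vectors and delete one vector from each close pair. At most $2M^2\pi\le M/2$ vectors are deleted in expectation, so $M$ remain with probability at least $1/2$. With $O(\log N)$ attempts, this takes time $\tilde O(M^2)\le\tilde O(N)$. For small $\gamma$, the rest of the proof goes through with $(4/3)^{\delta/2}$ in place of $\psi_\delta$. ∎

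## 5 Conclusion

The quantity $k\psi_\delta$ has long been known to bound the in-degree of a $k$-NN graph. We have shown that it also governs the time per vertex needed to compute or verify the graph. Under the non-uniform OVH, this determines the threshold for subquadratic time, and it determines the exponent for large $k$ and near the threshold. The results are asymptotic. The factor $2^{o(\delta)}$ is large, and we make no claim about practical performance.

For small $k$ and $\psi_\delta<(n/k)^{0.999}$, we have not removed the factor $(9/8)^{\delta/2}$. It arises because a filter with only $\psi_\delta$ keys per vertex need not decay fast enough to offset the growth $R^\delta$ in Lemma 4. Whether time $nk\psi_\delta$ can be achieved in this range remains open.

## References

[AI06] A. Andoni, P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. FOCS 2006.

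[ALRW17] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.

[AR15] A. Andoni, I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. STOC 2015.

[BDGL16] A. Becker, L. Ducas, N. Gama, T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. SODA 2016.

[BS26] H. Black, G. So. Learning nearest-neighbor maps from adaptive queries. arXiv:2608.07352.

[Che20] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. Theory of Computing 16, 2020.

[CK95] P. Callahan, S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. J. ACM 42, 1995.

[Cla83] K. Clarkson. Fast algorithms for the all nearest neighbors problem. FOCS 1983.

[DG03] S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. Random Structures & Algorithms 22, 2003.

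[FR18] H. Fichtenberger, D. Rohde. A theory-based evaluation of nearest neighbor models put into practice. NeurIPS 2018. arXiv:1810.05064.

[KL78] G. Kabatiansky, V. Levenshtein. On bounds for packings on a sphere and in space. Problems of Information Transmission 14, 1978.

[KM19] Karthik C. S., P. Manurangsi. On closest pair in Euclidean metric: monochromatic is as hard as bichromatic. ITCS 2019. arXiv:1812.00901.

[MTTV97] G. Miller, S.-H. Teng, W. Thurston, S. Vavasis. Separators for sphere-packings and nearest neighbor graphs. J. ACM 44, 1997.

[NS15] B. Neyshabur, N. Srebro. On symmetric and asymmetric LSHs for inner product search. ICML 2015.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[Rog63] C. A. Rogers. Covering a sphere with spheres. Mathematika 10, 1963.

[Rub18] A. Rubinstein. Hardness of approximate nearest neighbor search. STOC 2018. arXiv:1803.00904.

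[SXY26] B. Saha, Y. Xu, C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887.

[Vai89] P. Vaidya. An $O(n\log n)$ algorithm for the all-nearest-neighbors problem. Discrete & Computational Geometry 4, 1989.

[Wei19] A. Wei. Optimal Las Vegas approximate near neighbors in $\ell_p$. SODA 2019. arXiv:1807.07527.

[Wil05] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theoretical Computer Science 348, 2005.

[Wil18] R. Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. SODA 2018. arXiv:1709.05282.

[Wyn65] A. Wyner. Capabilities of bounded discrepancy decoding. Bell System Technical Journal 44, 1965.
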